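\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDB}{\hfill$\square$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Successive Halving of Seeds and the Minimax Regret of\\
Hyperparameter Evaluation under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameter configurations can be evaluated on the same random seeds, which makes their losses dependent. We determine, up to logarithmic factors, how much this dependence is worth when nothing is known about it. We propose an evaluation procedure, Halving of Seeds (HS), and build one polynomial-time policy on it. For every joint law of $K$ bounded losses, its regret after $N$ evaluations is $\tO(\min\{\sqrt{KN},\,\Gamma\sqrt N+(1+\Gamma)K\})$. Here $\Gamma\le\sqrt K$ is a factorization norm of the noise, which the policy is not told. A matching lower bound holds for all $N\ge K$ and every bound on $\Gamma$, and the term $\Gamma\sqrt N$ is necessary for each individual covariance matrix. HS returns to old seeds, which it selects by what other configurations did on them. We prove that this matters. Policies that use the seeds in a fixed order, or that never return to a seed, pay a larger term $\Gamma^{1/2}K^{3/4}N^{1/4}$, and for the latter class we give a matching algorithm.
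\end{abstract}

\section{Introduction}

Hyperparameter optimization (HPO) spends most of its computation on evaluating configurations. An evaluation is noisy, since its result depends on the initialization, the order of the data and the validation examples. It is therefore common to treat $K$ configurations as the arms of a bandit. The classical theory charges separately for each arm, and $N$ evaluations cost regret of order $\sqrt{KN}$ in the worst case \citep{auer}.

\citet{huang} argued that an evaluation method should be judged by cumulative regret, and that it should return reliable data on all the configurations, because a surrogate model will be fitted to those data. Their Sub-Sampling (SS) algorithm compares a challenger with parts of the leader's history. They attribute the noise to the initialization, and they define the $t$-th observation of a configuration as its performance under the $t$-th initialization. Their analysis uses only the marginal law of each arm.

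An initialization, however, can be stored and replayed for another configuration. We call any such replayable randomness a \emph{seed}. The history is then a partly observed table of configurations by seeds, and sub-sampling it can decide \emph{which seeds a configuration should be run on next}. How small can the regret be made in this way, if there is no model of the losses and no notion of similarity between configurations?

In this paper we answer this question in the minimax sense, up to logarithms. The answer is expressed through one number $\Gamma$, defined in Section~\ref{sec:mab}. It is at most $\sqrt K$ in general and at most $\sqrt r$ when the noise has $r$ factors. For $N\ge K$, each rate below is to be capped at $\sqrt{KN}$.
\begin{center}
\begin{tabular}{lll}
\toprule
Use of seeds & Minimax regret & At $\Gamma=1$, $N=K^2$\\
\midrule
A new seed for each evaluation ($\Gamma\ge1$) & $\sqrt{KN}$ & $K^{3/2}$\\
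Shared, never revisited (Theorem~\ref{thm:par}) & $\Gamma\sqrt N+K+\Gamma^{1/2}K^{3/4}N^{1/4}$ & $K^{5/4}$\\
Unrestricted (Theorem~\ref{thm:minimax}) & $\Gamma\sqrt N+(1+\Gamma)K$ & $K$\\
\bottomrule
\end{tabular}
\end{center}
When $\Gamma$ is bounded, the number of configurations thus enters only additively, at nearly the cost of trying each of them once. The lower bound in the second row also holds for every policy that runs the $t$-th evaluation of a configuration on the $t$-th seed. This includes SS.

Our procedure, Halving of Seeds (HS), exchanges the two axes of Successive Halving. It repeatedly discards half of the \emph{seeds}, and it corrects for each discard with predictions that it has checked. It estimates the mean of every configuration in its pool, and its estimates are valid whether or not the losses have any structure.

\section{Related Work}

We review the closest results and the sources of our tools.

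\subsection{Successive Halving and Sub-Sampling}
Successive Halving (SH) removes the worse half of the configurations in each round \citep{karnin,jamieson}. Sub-sampling policies began with \citet{baransi}. \citet{chan} and \citet{baudry} showed that such policies attain the bound of \citet{lai} in one-parameter exponential families, and \citet{huang} adapted Chan's rule to HPO. None of these guarantees improves when the arms are dependent.

\subsection{Evaluation on Shared Seeds}
Paired comparisons are standard in simulation \citep{nelson} and in racing \citep{moore,birattari}. The closest work to ours is that of \citet{saad}. Their learner queries a subset of the arms on each new seed and does not know the covariance. For bounded losses, they identify the best arm with about
\begin{equation}\label{eq:saad}
\sum_{k\text{ suboptimal}}\ \min_{j:\mu_j<\mu_k}\Big\{\frac{\Var(Y^{(k)}-Y^{(j)})}{(\mu_k-\mu_j)^2}+\frac1{\mu_k-\mu_j}\Big\}
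\end{equation}
queries. They also study comparisons with convex combinations of arms, and they leave lower bounds for general covariance matrices open. The bound \eqref{eq:saad} gains only when pairs of arms are close. Ours can gain a factor of nearly $K$ when no pair is close.

\citet{eldowa} obtain regret bounds under multi-point feedback from a similarity structure that is given to the learner. In the evaluation of language models, \citet{tolo} use low-rank predictions of the score table, and \citet{kuang} use the correlation between scores on a common question. We know of no earlier determination of the minimax regret under unknown dependence.

\subsection{Multilevel Estimation and Matrix Sampling}
Telescoping over cheap approximations is the idea of multilevel Monte Carlo \citep{heinrich,giles}. There the approximations are supplied, while \citet{schaden} start from a known covariance. Repeated halving of a sample is familiar from discrepancy theory and kernel thinning \citep{matousek,dwivedi}, where the matrix or kernel is available. \citet{krishna} complete a low-rank matrix by reading a vector in full only when a sampled test places it outside the current span. We borrow that step, with a tolerance that changes from level to level. Our regressions use the randomized Kaczmarz method \citep{strohmer,needell,zouzias}. Finally, $\Gamma$ is a centered form of the classical $2$-summing norm, which also appears in private query release \citep{edmonds}.

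\section{Multi-Armed Bandit Problem with Shared Seeds}\label{sec:mab}

Let $\mathcal I=\{1,\dots,K\}$ be the set of configurations, with $K\ge2$. Seed $s=1,2,\dots$ has a loss vector $Y_s=(Y_s^{(k)})_{k\in\mathcal I}$. These vectors are independent and have a common unknown law $\nu$ on $[0,1]^K$. The coordinates of one vector may depend on each other in any way. Put $\mu_k=\E Y^{(k)}$ and $\Delta_k=\mu_k-\min_j\mu_j$.

At each of $N\ge2$ steps, a possibly randomized policy $\pi$ chooses a pair $(k,s)$ on the basis of its past observations, and observes $Y_s^{(k)}$. If configuration $k$ is evaluated $N_k$ times, the cumulative regret is
\[
R_N(\pi)=\sum_k\Delta_k\,\E N_k .
\]
Every evaluation is charged at the gap of its configuration, so selecting a lucky seed earns nothing. We write $L=\log(KN)$. The letters $c,C$ denote positive absolute constants, and $\tO$ hides powers of $L$.

Consider all representations
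\begin{equation}\label{eq:rep}
Y^{(k)}=\mu_k+U+\ip{b_k}{W},\qquad \|b_k\|\le1,\qquad k\in\mathcal I .
\end{equation}
Here the $b_k$ are fixed vectors in a Euclidean space of any finite dimension. The scalar $U$ and the vector $W$ are centered, square-integrable and jointly distributed with $Y$. Define
\[
\Gamma=\inf\,(\E\|W\|^2)^{1/2}.
\]
The effect $U$, which a seed has on all configurations alike, is free. Projecting $U$ and $W$ in $L^2$ onto the span of the centered losses preserves \eqref{eq:rep} and does not increase $\E\|W\|^2$. So we may take $W$ to be a linear function of $Y-\mu$, and $\Gamma$ depends only on the covariance matrix $\Sigma$.

\begin{proposition}\label{prop:gamma}
(a) $\Gamma^2\le\sum_k\Var(Y^{(k)})$.
(b) $\Gamma^2\le\operatorname{rank}(\Sigma)\max_k\Var(Y^{(k)})$.
(c) $\Gamma(Y+Y')\le\Gamma(Y)+\Gamma(Y')$.
(d) Let $\mathcal N(u)$ be the covering number of $\mathcal I$ at radius $u$ for the distance $\Var(Y^{(k)}-Y^{(j)})^{1/2}$. Then $\Gamma\le\sum_{i\ge1}2^{1-i}\sqrt{\mathcal N(2^{-i})}$.
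\end{proposition}

For example, $r$ factors of total variance at most one in each coordinate, plus residuals of variance $\sigma^2$, give $\Gamma\le\sqrt r+\sigma\sqrt K$. If $\mathcal N(u)=O(u^{-d})$, then $\Gamma$ is $O(1)$ for $d<2$, $O(\log K)$ for $d=2$, and $O(K^{1/2-1/d})$ for $d>2$. Our algorithms are given neither the factors nor the distance.

\section{Proposed Halving of Seeds for Hyperparameter Evaluation}

We first consider a fixed table $X\in[-1,1]^{K\times n}$ with rows $x_k$ and $n=2^J\ge2$ columns. The task is to estimate every row mean to accuracy $\eps$ with probability $1-\delta$. An entry is paid for the first time it is read. For a set $T$ of columns, let $\bar x_T$ be the mean of $x$ over $T$, and let $\|x\|_T^2=|T|^{-1}\sum_{s\in T}x(s)^2$. Set
\[
\Lambda=\Big\lceil8\log\frac{2Kn}{\eps\delta}\Big\rceil,\qquad \rho=\frac{\eps^2}{72\Lambda^2}.
\]

Passing from $T$ to a random half $T'$ changes the mean of a row $x$. Suppose that we hold a prediction $f$ of $x$ on $T$. We can then correct the change by $\bar f_T-\bar f_{T'}$, and the remaining error has variance of order $\|x-f\|_T^2/|T|$. A mean squared prediction error of order $\rho|T|$ is therefore enough. Predictions may be crude while there are many seeds, and they must be accurate only when few are left.

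HS reads some rows, called \emph{anchors}, on all of $T$. It predicts each other row from the anchors by Algorithm~\ref{alg:fit}, in which $e_s$ is the $s$-th coordinate vector. A row whose predictions keep failing their test becomes an anchor.

\begin{algorithm}[ht]
\caption{Fit}\label{alg:fit}
\textbf{Input:} A row $x$ on $T$; a subspace $V\subseteq\mathbb R^T$ of dimension $r$, with orthogonal projector $P$; tolerance $\tau$.\\
\textbf{Output:} A prediction $f$, or failure.
\begin{algorithmic}[1]
\FOR{$\Lambda$ independent attempts}
\STATE Set $g=0$. Repeat $2\Lambda r$ times: draw $s\in T$ with probability $P_{ss}/r$, read $x(s)$, and set $g\leftarrow g+(x(s)-g(s))Pe_s/P_{ss}$.
\STATE Let $f$ be $g$ with its entries clipped to $[-1,1]$.
\STATE Read $x$ at $\lceil2\Lambda/\tau\rceil$ independent uniform columns of $T$. If the average of $(x-f)^2$ over them is at most $9\tau$, return $f$.
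\ENDFOR
\STATE Return failure.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Halving of Seeds (HS)}\label{alg:hs}
\textbf{Input:} Access to $X$; accuracy $\eps$; confidence $\delta$.\\
\textbf{Output:} Estimates $\hat x_k$ of all row means.
\begin{algorithmic}[1]
\STATE Set $T_0=\{1,\dots,n\}$, and $\hat x_k=0$ for all $k$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $V=\{0\}\subseteq\mathbb R^{T_j}$ and $\tau=\rho|T_j|$.
\FOR{each row $k$, restricted to $T_j$}
\STATE Let $f_k=\mathrm{Fit}(x_k,V,\tau)$. On failure, read $x_k$ on all of $T_j$, set $f_k=x_k$, and replace $V$ by $V+\operatorname{span}(x_k)$.
\ENDFOR
\STATE Pair the elements of $T_j$ in increasing order. Form $T_{j+1}$ by keeping one element of each pair, chosen by independent fair coins.
\STATE Add $(\bar f_k)_{T_j}-(\bar f_k)_{T_{j+1}}$ to each $\hat x_k$.
\ENDFOR
\STATE Add $x_k(s)$ to each $\hat x_k$, where $T_J=\{s\}$.
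\end{algorithmic}
\end{algorithm}

The policy HSE in Algorithm~\ref{alg:hse} places HS inside phased elimination \citep{evendar}. It applies HS to differences from a leader, so one entry costs at most two evaluations. It is interrupted once $N$ evaluations have been made, and its running time is polynomial in $K$ and $N$.

\begin{algorithm}[ht]
\caption{HS with Elimination (HSE)}\label{alg:hse}
\textbf{Input:} $K$ and $N$.
\begin{algorithmic}[1]
\STATE Set $A_1=\mathcal I$ and $\delta=N^{-2}$.
\FOR{$\ell=1,\dots,\lceil\log_2N\rceil$}
\STATE Set $\eps_\ell=2^{-\ell}$. Let $n_\ell$ be the least power of two that is at least $8\eps_\ell^{-2}\log(2K/\delta)$.
\STATE Choose any leader $\zeta\in A_\ell$, and reserve $n_\ell$ unused seeds.
\STATE Run HS with $(\eps_\ell/2,\delta)$ on the table $x_k(s)=Y_s^{(k)}-Y_s^{(\zeta)}$, $k\in A_\ell$.
\STATE Set $A_{\ell+1}=\{k\in A_\ell:\hat x_k\le\min_j\hat x_j+2\eps_\ell\}$.
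\ENDFOR
\STATE Spend any remaining evaluations on a surviving configuration.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{HS vs SH}\\
SH keeps the cost of a round constant by halving the configurations and doubling their budgets. In HS the seeds are halved, and the bound on the number of anchors doubles. This second fact is a consequence of the analysis and is not imposed by the algorithm, which is why HS needs no value of $\Gamma$.

\section{Theoretical Results}

In this section we state the guarantees of HS and HSE, and then the lower bounds. The proofs are in the Appendix. For a table $X$, define
\[
\omega(X)=\inf\Big\{\Big(\frac1n\sum_s\|w_s\|^2\Big)^{1/2}:\ x_k(s)=\ip{b_k}{w_s},\ \|b_k\|\le1\text{ for all }k,s\Big\}.
\]

\begin{theorem}\label{thm:hs}
Let $X\in[-1,1]^{K\times n}$ with $K\ge1$ and $n=2^J\ge2$, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, HS estimates every row mean to within $\eps$. The expected number of entries that it reads is at most
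\[
72\Lambda^3\,\frac{\omega(X)^2}{\eps^2}+50\Lambda^2\,\frac{K(1+\omega(X))}{\eps}.
\]
\end{theorem}

No rank or incoherence condition is imposed. Apart from one shared cost, a configuration costs about $(1+\omega(X))/\eps$ entries, where plain averaging needs $1/\eps^2$.

\begin{theorem}\label{thm:upper}
For every law $\nu$ on $[0,1]^K$, HSE satisfies
\[
R_N\le C\min\big\{\sqrt{KNL},\ \ \Gamma\sqrt N\,L^{3/2}+(1+\Gamma)KL^3\big\}.
\]
Moreover, let $\mathcal I_\ell=\{k:\Delta_k\le2^{3-\ell}\}$, and let $K_\ell$ and $\Gamma_\ell$ be the values of $K$ and $\Gamma$ for this subset. Then $R_N\le CL^3\sum_\ell\big(2^\ell\Gamma_\ell^2+(1+\Gamma_\ell)K_\ell\big)$, where the sum is over those $\ell\ge1$ for which $\mathcal I_\ell$ contains a suboptimal configuration.
\end{theorem}

Let $\mathcal P(K,\gamma)$ be the set of laws on $[0,1]^K$ with $\Gamma\le\gamma$. Our main result is that HSE is minimax optimal, up to logarithms, on all of these classes at once.

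\begin{theorem}\label{thm:minimax}
For $K,N\ge2$ and $\gamma\ge0$, put $\Psi=\min\{N,\ \sqrt{KN},\ \gamma\sqrt N+(1+\gamma)K\}$. Then
\[
c\,\Psi\ \le\ \inf_\pi\sup_{\nu\in\mathcal P(K,\gamma)}R_N(\pi)\ \le\ \sup_{\nu\in\mathcal P(K,\gamma)}R_N(\mathrm{HSE})\ \le\ CL^3\,\Psi .
\]
\end{theorem}

A bound over a class leaves open whether $\Gamma$ overstates the difficulty of some covariance matrices. The next result shows that it does not.

\begin{theorem}\label{thm:every}
Let $\Sigma$ be any covariance matrix, and let $N\ge\Gamma(\Sigma)^2$. For every policy, even one that knows $\Sigma$, there is a mean vector $\mu$ with all gaps at most $1$ such that $R_N\ge\Gamma(\Sigma)\sqrt N/8$ under the normal law with mean $\mu$ and covariance $\Sigma$. Conversely, a clipped version of HSE has regret $\tO(\Gamma\sqrt N+(1+\Gamma)K)$ on every normal law whose gaps and variances are at most $1$.
\end{theorem}

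Thus, once $\Gamma\sqrt N\ge(1+\Gamma)K$, being told the covariance saves only logarithmic factors in the worst case over the means. HSE also solves the selection problem for which SH was designed.

\begin{corollary}\label{cor:pac}
Let $\eps,\delta\in(0,1)$. Without knowledge of $\nu$, a configuration with $\Delta_k\le\eps$ can be found with probability $1-\delta$, using $\Gamma^2/\eps^2+(1+\Gamma)K/\eps$ expected evaluations up to a factor polynomial in $\log(K/(\eps\delta))$.
\end{corollary}

To compare this with \eqref{eq:saad}, take $K$ balanced binary words $G_k$ of length $r=O(\log K)$, any two of which differ in at least $r/4$ places. Let a seed be a uniform position $t$, and let $Y^{(k)}=1/4+G_k(t)/2-\Delta\,1\{k=1\}$ with $\Delta\le1/4$. Then \eqref{eq:saad} has order $K/\Delta^2$. Since $\Gamma^2=O(\log K)$, Corollary~\ref{cor:pac} gives $1/\Delta^2+K/\Delta$ up to logarithms. We do not claim an improvement on \eqref{eq:saad} at every instance.

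\section{Parallel Evaluation}

Algorithm~\ref{alg:fit} chooses the seeds for one configuration by looking at the losses of others on those seeds. Two common kinds of policy do not. An \emph{in-order} policy runs the $t$-th evaluation of each configuration on seed $t$, as SS and racing do when they are given a common list of seeds. A \emph{parallel} policy takes a new seed in each round, lists the configurations to be run on it before seeing any of their losses, and never returns to it. This is the protocol of \citet{saad}.

\begin{theorem}\label{thm:par}
Put $\Psi'=\min\{N,\ \sqrt{KN},\ \gamma\sqrt N+K+\gamma^{1/2}K^{3/4}N^{1/4}\}$. Every in-order policy and every parallel policy has regret at least $c\Psi'$ on some law in $\mathcal P(K,\gamma)$. One parallel policy, which does not depend on $\gamma$, has regret $\tO(\Psi')$ on $\mathcal P(K,\gamma)$ for every $\gamma\ge0$.
\end{theorem}

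The new term is the geometric mean of $\gamma K$ and $\sqrt{KN}$. It arises when the informative seeds are rare. HS can find such seeds with a few anchors and send the other configurations directly to them. Under the two restrictions, each configuration has to pay for the uninformative seeds as well.

A policy that never shares a seed is worse still, since it sees only the marginals. The hard instances of \citet{auer} have $K-1$ identically distributed Bernoulli arms. Coupling these arms to be equal gives $\Gamma\le1$, so such a policy has regret $c\sqrt{KN}$ on $\mathcal P(K,1)$ when $N\ge K$. This is the first row of the table in the Introduction.

The parallel policy is HSE with HS replaced by Algorithm~\ref{alg:par}, which is run with $\eps=\eps_\ell$ and $\delta=N^{-2}$ and draws its own seeds. In that algorithm $\Lambda=\lceil C_0\log(2K/(\eps\delta))\rceil$ for a large absolute constant $C_0$, $\rho=\eps^2/(72\Lambda^2)$, and $n$ is the least power of two that is at least $1/\rho$. The indices $m$ and $i$ range over powers of two.

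\begin{algorithm}[ht]
\caption{Parallel evaluator}\label{alg:par}
\textbf{Input:} A set $A$ with leader $\zeta$; $\eps$; $\delta$. Write $x_k=Y^{(k)}-Y^{(\zeta)}$.\\
\textbf{Output:} Estimates of $\E x_k$ for $k\in A$.
\begin{algorithmic}[1]
\FOR{$m=1,2,4,\dots,n$}
\STATE Evaluate all of $A$ on a pilot set $T$ of $m$ new seeds.
\STATE For each $i\in[m,n]$, scan the rows to build an anchor set $S_i$. Add a row when its squared $\|\cdot\|_T$-distance from the span of the earlier anchors exceeds $\rho i$.
\STATE Leave the loop if $(|S_i|+1)\Lambda\le\rho im$ for all $i\in[m,n]$.
\ENDFOR
\STATE For $i\in[m,n]$, let $g_{k,i}$ be a least-squares linear predictor of $x_k$ from $(x_j)_{j\in S_i}$ on the last pilot. Let $f_{k,i}$ be its clipping to $[-1,1]$. Put $f_{k,m/2}=x_k$ and $S_{m/2}=A$.
\STATE For each $i\in[m,n]$, average $f_{k,i/2}-f_{k,i}$ over $i$ new seeds, on which $S_{i/2}\cup S_i\cup\{\zeta\}$ is evaluated. Skip the level if $S_{i/2}\cup S_i$ is empty, since its term is zero.
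\STATE Return, for each $k$, the sum of these averages.
\end{algorithmic}
\end{algorithm}

\section{Conclusions}

We have determined, up to logarithmic factors, the minimax regret of evaluating configurations on shared seeds when their dependence is unknown. One nonparametric policy attains it for all $K$, $N$ and $\Gamma$. Choosing which past seeds to reuse gives a polynomial gain over both in-order and parallel evaluation.

The exact logarithmic factors remain open, and we have not shown that the gap-dependent bound is optimal. The constants are conservative, and we report no experiments. As in the regret analysis of \citet{huang}, all evaluations of a configuration have the same law, so the bias caused by short training runs is outside our model.

\appendix

\section*{Proof of Proposition~\ref{prop:gamma}}

For (a), take $b_k=e_k$ and $W=Y-\mu$. For (b), write $Y^{(k)}-\mu_k=\ip{a_k}{Z}$, where $Z$ is isotropic in dimension $\operatorname{rank}(\Sigma)$. With $\sigma=\max_k\|a_k\|$, take $b_k=a_k/\sigma$ and $W=\sigma Z$. For (c), combine two representations as $(\sqrt\theta\,b_k,\sqrt{1-\theta}\,b_k')$ and $(W/\sqrt\theta,W'/\sqrt{1-\theta})$, and optimize over $\theta\in(0,1)$.

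For (d), take minimal $2^{-i}$-nets for $i\ge0$, up to a level at which every configuration is at distance zero from the net. The net at level $0$ is one point, whose centered loss serves as $U$. Link each point of net $i$ to a nearest point of net $i-1$. Every centered loss is $U$ plus one increment from each level. Level $i$ has at most $\mathcal N(2^{-i})$ increments, each of variance at most $4^{1-i}$. Use them as the coordinates of $W$ for that level, and apply (c). \QEDB

\section*{Proof of Theorem~\ref{thm:hs}}

We begin with two lemmas. The first is the standard analysis of the Kaczmarz method.

\begin{lemma}\label{lem:kac}
Let $d$ be the $\|\cdot\|_T$-distance from $x\in[-1,1]^T$ to $V$. Each attempt of Algorithm~\ref{alg:fit} satisfies $\E\|x-f\|_T^2\le2d^2+e^{-2\Lambda}$.
\end{lemma}

\begin{proof}
If $r=0$, then $f=0$ and $\|x-f\|_T=d$. Let $r\ge1$, use Euclidean norms, and put $D^2=|T|d^2$. The iterate $g$ stays in $V$. Set $z=Px-g$ and $v=x-g$, so that $\ip vz=\|z\|^2$ and $\|v\|^2=\|z\|^2+D^2$. An update at $s$ changes $\|z\|^2$ by $(v(s)^2-2v(s)z(s))/P_{ss}$. Also $z(s)=0$ whenever $P_{ss}=0$. Hence the conditional mean of the new value of $\|z\|^2$ is at most
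\[
\|z\|^2+\frac{\|v\|^2-2\ip vz}{r}=\Big(1-\frac1r\Big)\|z\|^2+\frac{D^2}r .
\]
After $2\Lambda r$ steps, $\E\|z\|^2\le e^{-2\Lambda}|T|+D^2$. Add $D^2$ and divide by $|T|$. Clipping can only reduce the error.
\end{proof}

\begin{lemma}\label{lem:anchor}
Suppose that $x_k(s)=\ip{b_k}{w_s}$ with $\|b_k\|\le1$. If each of $r$ rows has squared $\|\cdot\|_T$-distance more than $\tau$ from the span of its predecessors, then $r\tau\le|T|^{-1}\sum_{s\in T}\|w_s\|^2$.
\end{lemma}

\begin{proof}
Call the rows $x_1,\dots,x_r$, and let $u_1,\dots,u_r\in\mathbb R^T$ be their Euclidean Gram--Schmidt unit vectors. Let $M$ be the matrix with columns $w_s$, $s\in T$. Then $\sqrt{|T|\tau}\le\ip{x_i}{u_i}=\ip{b_i}{Mu_i}\le\|Mu_i\|$. Square and sum, using $\sum_i\|Mu_i\|^2\le\|M\|_F^2$.
\end{proof}

We have $\Lambda\ge12$, and the definitions give $J\le\Lambda$, $\Lambda(\Lambda+1)\le e^{\Lambda/2}$ and $e^{-2\Lambda}\le\rho$.

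\emph{The tests.} Consider one call to Fit, conditionally on everything before it. Suppose that $d^2\le\tau$. By Lemma~\ref{lem:kac}, the test average in each attempt has mean at most $3\tau$. By Markov's inequality the attempt is rejected with probability at most $1/3$. The call therefore fails with probability at most $e^{-\Lambda}$.

Now suppose that an attempt produces $f$ with $\|x-f\|_T^2>18\tau$. The test variables $(x-f)^2/4$ lie in $[0,1]$, and their sum has mean at least $9\Lambda$. Acceptance requires the sum to be at most half of its mean. By the Chernoff bound, this has probability at most $e^{-9\Lambda/8}$.

Let $\mathcal G$ be the event that, at every level, each anchor had $d^2>\tau$ and each $f_k$ satisfies $\|x_k-f_k\|_{T_j}^2\le18\tau$. A union bound gives
\[
\PP(\mathcal G^c)\le KJ(\Lambda+1)e^{-\Lambda}\le Ke^{-\Lambda/2}\le\frac{\delta}{2Kn}.
\]

\emph{Accuracy.} Fix $k$, and let $v_j=x_k-f_k$ be its residual at level $j$. Telescoping yields
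\[
\hat x_k-(\bar x_k)_{T_0}=\sum_{j<J}\big((\bar v_j)_{T_{j+1}}-(\bar v_j)_{T_j}\big).
\]
Replace $v_j$ by zero whenever $\|v_j\|_{T_j}^2>18\rho|T_j|$. This changes nothing on $\mathcal G$, and the modified $v_j$ is still determined before the coins of level $j$ are tossed. With $m=|T_j|$, the $j$-th term equals $m^{-1}\sum\pm(v_j(s)-v_j(s'))$, where the sum is over the pairs and the signs are independent and fair. The squares of its coefficients sum to at most $2\|v_j\|_{T_j}^2/m\le36\rho$. Its conditional moment generating function at $\lambda$ is thus at most $e^{18\rho\lambda^2}$. Consequently the modified sum exceeds $\eps$ in absolute value with probability at most $2e^{-\eps^2/(72\rho J)}\le2e^{-\Lambda}$. Since $2Ke^{-\Lambda}+\PP(\mathcal G^c)\le\delta$, the first claim follows.

\emph{Cost.} Fix any factorization of $X$. Put $\omega_j^2=|T_j|^{-1}\sum_{s\in T_j}\|w_s\|^2$ and $\omega=\omega_0$. Each column belongs to $T_j$ with probability $2^{-j}$, so $\E\omega_j^2=\omega^2$. On $\mathcal G$, Lemma~\ref{lem:anchor} shows that level $j$ has $r_j\le\omega_j^2/(\rho m)$ anchors. Reading them costs at most $\omega_j^2/\rho$. The number of distinct entries read by one call to Fit is at most
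\[
\min\{m,\ \Lambda(2\Lambda r_j+2\Lambda/\tau+1)\}\le\Lambda+\min\Big\{m,\ \frac{2\Lambda^2(1+\omega_j^2)}{\rho m}\Big\}.
\]
By concavity, the right side has mean at most $\Lambda+\min\{m,a^2/m\}$, where $a=12\Lambda^2(1+\omega)/\eps$. The sum of $\min\{m,a^2/m\}$ over the powers of two is at most $4a$. Outside $\mathcal G$, at most $Kn$ entries are read. The expected cost is therefore at most $J\omega^2/\rho+K(J\Lambda+4a)+1$. Taking the infimum over factorizations gives the stated bound. \QEDB

\section*{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:pac}}

For the analysis, let all phases run to completion, and count regret only over the first $N$ evaluations. Call phase $\ell$ \emph{accurate} if $|\hat x_k-(\mu_k-\mu_\zeta)|\le\eps_\ell$ for all $k\in A_\ell$. By Hoeffding's inequality and Theorem~\ref{thm:hs}, this has conditional probability at least $1-2N^{-2}$ given the earlier phases.

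As long as the phases are accurate, an optimal configuration survives, and each $k\in A_{\ell+1}$ has $\Delta_k\le4\eps_\ell$. In particular $A_\ell\subseteq\mathcal I_\ell$. Some phase is inaccurate with probability at most $2/N$. Let $Q_\ell$ bound the conditional expected number of evaluations in phase $\ell$ whenever $A_\ell\subseteq\mathcal I_\ell$. Then, for $0\le\ell_0\le\lceil\log_2N\rceil$,
\begin{equation}\label{eq:elim}
R_N\le8\sum_{\ell\le\ell_0}\eps_\ell Q_\ell+4N2^{-\ell_0}+2 .
\end{equation}
Phases in which $\mathcal I_\ell$ contains only optimal configurations may be omitted from the sum.

Take a representation \eqref{eq:rep} on $\mathcal I_\ell$. When $A_\ell\subseteq\mathcal I_\ell$, the table of phase $\ell$ factors as $x_k(s)=\ip{b_k'}{w_s}$, where
\begin{equation}\label{eq:fac}
b_k'=\frac1{\sqrt2}\Big(\frac{\mu_k-\mu_\zeta}{8\eps_\ell},\frac{b_k-b_\zeta}2\Big),\qquad w_s=\sqrt2\,(8\eps_\ell,2W_s).
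\end{equation}
Here $\|b_k'\|\le1$ and $\|w_s\|^2=128\eps_\ell^2+8\|W_s\|^2$. The seeds are independent of the past, so the conditional mean of $\omega(X)^2$ is at most $128\eps_\ell^2+8\Gamma_\ell^2$. Also $\Lambda\le CL$ in every phase. Applying Theorem~\ref{thm:hs} given the table, and then Jensen's inequality, we may take
\begin{equation}\label{eq:Q}
Q_\ell\le C\big(L^3\Gamma_\ell^2/\eps_\ell^2+L^3+L^2(1+\Gamma_\ell)K_\ell/\eps_\ell\big).
\end{equation}
The choice $\ell_0=\lceil\log_2N\rceil$ gives the gap-dependent bound.

Since $\Gamma_\ell\le\Gamma$, equations \eqref{eq:elim} and \eqref{eq:Q} also give
\[
R_N\le C\big(L^3\Gamma^2/\eps+L^3(1+\Gamma)K+N\eps\big)\qquad\text{for all }\eps\ge1/N .
\]
For $\eps\le1$ this follows by choosing $2^{-\ell_0}\in(\eps/2,\eps]$, and for $\eps>1$ it is trivial. Take $\eps=\max\{L^{3/2}\Gamma/\sqrt N,1/N\}$. Alternatively, use $Q_\ell\le2Kn_\ell\le CKL/\eps_\ell^2$ and $\eps=\sqrt{KL/N}$ to obtain $C\sqrt{KNL}$. This proves Theorem~\ref{thm:upper}.

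For the corollary, use $N=\lceil8K/(\delta\eps^2)\rceil$ only as a parameter. Complete the first $\lceil\log_2(4/\eps)\rceil$ phases and return a survivor. The error probability is at most $2/N\le\delta$. The phases that follow only accurate phases are bounded by \eqref{eq:Q}. The others contribute at most $(2/N)\cdot CKL/\eps^2\le CL$ evaluations in expectation. \QEDB

\section*{Proofs of Theorem~\ref{thm:minimax} and the Lower Bound in Theorem~\ref{thm:par}}

The upper bound in Theorem~\ref{thm:minimax} follows from Theorem~\ref{thm:upper} and $R_N\le N$.

We use three constructions. Each has a reference environment $\PP_0$ and alternatives $\PP_1,\dots,\PP_K$, which may be mixtures over $\nu$. Under $\PP_k$, configuration $k$ beats every other one by exactly $\Delta$. Fix a policy, choose $k$ with $\E_0N_k\le N/K$, and put $M=\lfloor3N/(2K)\rfloor\le3N/4$. Markov's inequality gives $\PP_0(N_k\le M)\ge1/3$. If we show that
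\begin{equation}\label{eq:goal}
\PP_k(N_k\le M)\ge1/8,
\end{equation}
then some law in the mixture $\PP_k$ has regret at least $\Delta N/32$. Regret is nondecreasing in time, so we may also apply this argument at a shorter horizon.

\emph{Construction 1: no noise.} All losses equal $1$, except that configuration $k$ has loss $0$ under $\PP_k$. Here $\Gamma=0$. At the horizon $\min\{N,\lfloor K/2\rfloor\}$ we have $M=0$, and the event $\{N_k=0\}$ has the same probability under $\PP_0$ and $\PP_k$. This gives the lower bound $c\min\{N,K\}$.

We may now assume that $N\ge K$. The next two constructions prove bounds of the form $c\sqrt{qKN}$. In both we may assume that $qN\ge K$, because otherwise $\sqrt{qKN}<K$ and Construction~1 suffices. We use the inequality $KL(\mathrm{Ber}(\alpha),\mathrm{Ber}(\beta))\le(\alpha-\beta)^2/(\beta(1-\beta))$.

\emph{Construction 2: independent noise.} Let $q=\min\{\gamma^2/K,1/2\}$ and $\Delta=\sqrt{qK/N}/11\le q/2$. The losses are independent $\mathrm{Ber}(q)$ variables, except that configuration $k$ is $\mathrm{Ber}(q-\Delta)$ under $\PP_k$. Proposition~\ref{prop:gamma}(a) gives $\Gamma\le\gamma$. Stop the policy just before it observes an $(M+1)$-th evaluation of $k$. The divergence between the two stopped trajectories is at most $4M\Delta^2/q<1/18$. By Pinsker's inequality, their total variation distance is at most $1/6$. So \eqref{eq:goal} holds, and the regret is at least $c\min\{\gamma\sqrt N,\sqrt{KN}\}$.

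\emph{Construction 3: an unknown table.} For $q\in(0,1]$ with $qN\ge K$, put
\[
h=\lceil\sqrt{qN/K}\rceil,\qquad r=144h^2\in[144\,qN/K,\ 576\,qN/K].
\]
Draw a table $G\in\{0,1\}^{K\times r}$ once, with independent rows. Each row is uniform among the words with $r/2$ ones, except that under $\PP_k$ row $k$ is uniform among the words with $r/2-h$ ones. A seed is \emph{active} with probability $q$, and it then has a uniform type $t\in\{1,\dots,r\}$. Configuration $j$ has loss $G_j(t)$ on an active seed of type $t$, and loss $0$ on an inactive seed. For every table drawn under $\PP_k$,
\[
\Delta=\frac{qh}r\ge\frac{\sqrt{qK/N}}{288},\qquad \Gamma^2\le qr\le\frac{576\,q^2N}K .
\]
For the bound on $\Gamma$, take $b_j=G_j/\sqrt r$, and let $W$ be the centering of $\sqrt r\,e_t1\{\text{active}\}$.

Let $D$ count those among the first $M$ evaluations of $k$ that use an active seed. We have $\E_0D\le qM$ in each of three cases:
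\begin{itemize}
\item for any policy, if $q=1$;
\item for an in-order policy, because these evaluations use distinct seeds in $\{1,\dots,M\}$;
\item for a parallel policy, because each evaluation is scheduled before anything about its seed is seen.
\end{itemize}
Assume one of these cases. Let $\mathcal E$ be the event that $N_k\le M$ and at most $r/4$ distinct entries of row $k$ are revealed. Then $\PP_0(\mathcal E)\ge1/3-4qM/r\ge1/4$.

Augment the trajectory by recording the activity and type of each seed just before its first loss is observed. Stop it just before an $(r/4+1)$-th distinct entry of row $k$ is revealed. The stopped trajectory determines $\mathcal E$. Only new entries of row $k$ have different conditional laws under $\PP_0$ and $\PP_k$. Suppose that $i<r/4$ entries of that row are known and $a$ of them are ones. A new entry equals one with the respective probabilities
\[
\alpha=\frac{r/2-a}{r-i},\qquad \beta=\frac{r/2-h-a}{r-i}.
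\]
Here $\alpha-\beta\le4h/(3r)$ and $1/8\le\beta\le2/3$, so the entry contributes at most $18h^2/r^2$ to the divergence. The total divergence is at most $(r/4)\cdot18h^2/r^2=1/32$, and the total variation distance is at most $1/8$. Hence $\PP_k(\mathcal E)\ge1/8$. This proves \eqref{eq:goal}, and the regret is at least $c\sqrt{qKN}$.

\emph{Conclusion.} For an arbitrary policy and $\gamma\ge24$, use Construction~3 with $q=1$ at the horizon $\min\{N,\lfloor\gamma^2K/576\rfloor\}\ge K$. Then $\Gamma\le\gamma$, and the regret is at least $c\min\{\sqrt{KN},\gamma K\}$. For $\gamma<24$, the same bound follows from Construction~1. The largest of the three bounds is at least $c\Psi$.

For an in-order or parallel policy, use Construction~3 at the horizon $N$ with $q=\min\{1,\gamma\sqrt{K/N}/24\}$. Again $\Gamma\le\gamma$, and the regret is at least $c\min\{\sqrt{KN},\gamma^{1/2}K^{3/4}N^{1/4}\}$. With Constructions~1 and~2, this gives $c\Psi'$. \QEDB

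\section*{Proof of Theorem~\ref{thm:every}}

Assume $\Gamma>0$. Write $\Sigma_{jk}=\ip{a_j}{a_k}$ with $a_k\in\mathbb R^K$. Under $\PP_0$, let $Y_s^{(k)}=\ip{a_k}{Z_s}$, where the $Z_s$ are independent standard normal vectors. For a probability vector $p$, put
\[
\bar a=\sum_kp_ka_k,\qquad d_k=a_k-\bar a,\qquad S=\sum_kp_kd_kd_k^\top .
\]
Let $\eta=(\Gamma/K)^2$, and choose $p$ to maximize $\tr(S+\eta I)^{1/2}$. Set $H=(S+\eta I)^{-1/2}$ and $h=\tr(HS)$.

Replacing $p$ by $(1-u)p+ue_k$ replaces $S$ by $(1-u)S+u(1-u)d_kd_k^\top$. The derivative of the objective at $u=0$ is nonpositive, so $d_k^\top Hd_k\le h$ for every $k$. The $p$-average of these quantities is $h$, so equality holds when $p_k>0$. Also $h>0$, since otherwise all $d_k$ vanish and $\Gamma=0$. The choice $U=\ip{\bar a}Z$, $b_k=H^{1/2}d_k/\sqrt h$ and $W=\sqrt h\,H^{-1/2}Z$ in \eqref{eq:rep} shows that
\[
\Gamma^2\le h\tr H^{-1}=h(h+\eta\tr H)\le h(h+\Gamma).
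\]
Thus $h\ge\Gamma/2$.

Put $t=\Gamma/(4h\sqrt N)\le1/(2\sqrt N)$. For $p_k>0$, define $\PP_k$ by giving every $Z_s$ the mean $-tHd_k$. By Cauchy--Schwarz, $|d_j^\top Hd_k|\le h$. So configuration $k$ is optimal under $\PP_k$, and configuration $j$ has gap $t(h-d_j^\top Hd_k)\in[0,2th]\subseteq[0,1]$. Let $\varphi_k\in[0,2thN]$ be the sum of these gaps along a trajectory. Since $\sum_kp_kd_k=0$, every trajectory satisfies $\sum_kp_k\varphi_k=thN$.

Suppose that step $i$ evaluates $(j,s)$. Orthogonalize $a_j$ against the vectors of the configurations already evaluated on seed $s$. Let $u_i$ be the normalized result, or zero if the result vanishes. The new information at this step is $\ip{u_i}{Z_s}$. If $u_i\ne0$, its conditional law is normal with variance one, and its mean is $0$ under $\PP_0$ and $-t\,u_i^\top Hd_k$ under $\PP_k$. The chain rule and $HSH\preceq I$ give, for the laws of the trajectory,
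\[
\sum_kp_k\,KL(\PP_0,\PP_k)=\frac{t^2}2\,\E_0\sum_{i\le N}u_i^\top HSHu_i\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, the $p$-average of the total variation distances is at most $1/4$. Therefore
\[
\sum_kp_k\E_k\varphi_k\ge thN-\frac{2thN}4=\frac{\Gamma\sqrt N}8 .
\]

For the converse, the differences of losses have means in $[-1,1]$ and variances at most $4$. Multiply $n_\ell$ by $4$, and use the normal tail bound in place of Hoeffding's inequality. Clip the differences to $[-B,B]$ with $B=C\sqrt L$, divide them by $B$, call HS with accuracy $\eps_\ell/(2B)$, and multiply its output by $B$. For large $C$, the probability that any entry of the table is clipped is at most $\delta/(Kn_\ell)$. This event adds at most $\delta$ to the failure probability of a phase and at most $2$ to its expected cost. Outside it, the ratio of $\omega(X)$ to the accuracy is unaffected by the scaling. So \eqref{eq:Q} holds with $B+\Gamma_\ell$ in place of $1+\Gamma_\ell$, and the proof of Theorem~\ref{thm:upper} applies. \QEDB

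\section*{Proof of the Upper Bound in Theorem~\ref{thm:par}}

Algorithm~\ref{alg:par} is parallel by construction. For large $C_0$, there are at most $\Lambda$ powers of two in $[1,n]$. Since $\rho n\ge1$, the set $S_n$ is empty and $f_{k,n}=0$. The exit condition holds at $m=n$ at the latest, because $\rho n^2\ge\Lambda$.

\emph{Accuracy.} We use the relative deviation inequality of Vapnik and Chervonenkis, in the form of \citet{anthony}. Let a class of sets $F$ have growth function $\Pi$, and let $\PP_m$ be the empirical measure of $m$ independent observations. Then, except with probability $4\Pi(2m)e^{-m\eta^2/4}$, every $F$ satisfies $\PP(F)-\PP_m(F)\le\eta\sqrt{\PP(F)}$. This implies $\PP(F)\le2\PP_m(F)+\eta^2$.

Apply the inequality to the sets $\{x:|x_k-\sum_{j\in S}\beta_jx_j|>t\}$, where $|S|=r$ and $k,S,\beta,t$ are otherwise arbitrary. Each is a union of two half-spaces in at most $r+1$ coordinates. Sauer's lemma gives $\Pi(2m)\le K^{r+1}(2m+1)^{2r+4}$. With $\eta^2=(r+1)\Lambda/m$, the failure probability is at most $(4K(2n+1)^4e^{-\Lambda/4})^{r+1}$. Since $n\le144\Lambda^2/\eps^2$, the sum of these probabilities over all $r\ge0$ and all pilots is at most $\delta$ for large $C_0$.

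Outside this event, use $|x_k-f_{k,i}|\le\min\{|x_k-g_{k,i}|,2\}$ and integrate the inequality against $2t\,dt$ on $[0,2]$. The mean squared error of $g_{k,i}$ on the pilot is at most $\rho i$. Hence, on a new seed,
\[
\E(x_k-f_{k,i})^2\le2\rho i+4(|S_i|+1)\Lambda/m\le6\rho i ,
\]
where the last step is the exit condition. It follows that $\E(f_{k,i/2}-f_{k,i})^2\le18\rho i$.

Given the pilots, the returned estimate is a sum of independent terms. By telescoping it has mean $\E x_k$, and its variance is at most $18\rho\Lambda$. Each centered term is bounded by $4/m$, and the exit condition at $i=m$ gives $1/m\le\sqrt{\rho/\Lambda}$. By Bernstein's inequality, the error exceeds $\eps$ with probability at most
\[
2\exp\Big(-\frac{\eps^2}{36\rho\Lambda+8\eps/(3m)}\Big)\le2e^{-\Lambda}.
\]
So all the estimates are accurate with probability at least $1-2\delta$, and \eqref{eq:elim} applies.

\emph{Cost.} Suppose that $A\subseteq\mathcal I_\ell$, use the factorization \eqref{eq:fac}, and imagine that all the pilots are drawn in advance. Let $\Omega^2$ be the largest of the pilot averages of $\|w_s\|^2$. For a nearly optimal representation, $\E\Omega^2\le C\Lambda(\eps^2+\Gamma^2)$. Lemma~\ref{lem:anchor} gives $|S_i|\le\Omega^2/(\rho i)$. The exit condition therefore holds as soon as $\rho m^2\ge2\Lambda$ and $\rho^2m^3\ge2\Lambda\Omega^2$. Hence the final pilot size satisfies
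\[
m\le2\sqrt{2\Lambda/\rho}+2(2\Lambda\Omega^2/\rho^2)^{1/3}.
\]
The pilots and the level $i=m$ together use at most $3Km$ evaluations. Each other level uses at most $2i(|S_{i/2}|+|S_i|)\le6\Omega^2/\rho$. By Jensen's inequality we may take
\[
Q_\ell=\tO\big(\Gamma^2\eps_\ell^{-2}+K\eps_\ell^{-1}+K\Gamma^{2/3}\eps_\ell^{-4/3}\big).
\]
Now \eqref{eq:elim} gives $R_N=\tO(\Gamma^2/\eps+K+K\Gamma^{2/3}\eps^{-1/3}+N\eps)$ for every $\eps\ge1/N$. The choice
\[
\eps=\max\{\Gamma/\sqrt N,\ \Gamma^{1/2}(K/N)^{3/4},\ 1/N\}
\]
yields $\tO(\Gamma\sqrt N+K+\Gamma^{1/2}K^{3/4}N^{1/4})$. Finally, a phase never uses more than $4Kn=\tO(K/\eps_\ell^2)$ evaluations, which gives $\tO(\sqrt{KN})$ as before. \QEDB

\end{document}
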